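\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}

\newcommand{\ind}[1]{\mathbf I\left\{#1\right\}}
\newcommand{\En}{\mathbb E}
\newcommand{\reals}{\mathbb R}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\risk}[1]{\|#1-f\|^2_{L_2(P_X)}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}

\title{Can the smoothest interpolant be optimal under an arbitrary design?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

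\begin{abstract}
We construct continuous interpolating estimators that attain the minimax rate on H\"older classes of every order, adaptively, under every atomless design on the cube and with finite noise variance. Given a sharp number of additional moments, the interpolant can also have the smallest Lipschitz constant that the noisy data allow.
\end{abstract}

\section{Introduction}

This paper shows that an exact fit to the data is compatible with the minimax rate without any regularity of the design. It also shows that the fit need not be any rougher than the data force it to be: among the interpolants of least Lipschitz constant there is one that is rate optimal. This may be unexpected, since in fixed dimension the interpolants of nearly minimal norm are known to be inconsistent for a range of Sobolev norms.

Let $(X_1,Y_1),\ldots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)\in\Omega\times\reals$, where $\Omega=[0,1]^d$. Write $P_X$ for the law of $X$ and $f(x)=\En[Y|X=x]$. Our starting point is the theorem of \citet*{brt} on the Nadaraya--Watson estimator
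\begin{align}
\label{eq:nw}
f^{\rm NW}_{n,h}(x)=\frac{\sum_{i=1}^n Y_iK\left(\frac{x-X_i}{h}\right)}{\sum_{i=1}^n K\left(\frac{x-X_i}{h}\right)},
\end{align}
which is set to $Y_i$ at $X_i$, and to $0$ where the denominator vanishes. They take $K(u)=\norm{u}^{-a}\ind{\norm u\le1}$ with $0<a<d/2$, and prove that the mean squared error is of the optimal order
$$\eps_n=n^{-\frac{2\beta}{2\beta+d}}$$
when $f$ has known H\"older smoothness $\beta\le2$. The design must have a density that is bounded above and below on its support, and is itself H\"older if $\beta>1$. The proof also uses that balls of radius $h$ centered in the support have mass at least of order $h^d$.

The last condition is a restriction on the shape of the support, and it cannot be dropped. For $\beta\le 1$ we find that the worst-case risk of \eqref{eq:nw} over uniform designs on sets of volume at least $1/2$ is of the exact order
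$$n^{-\frac{2\beta}{2\beta+d-a}\left(1-\frac ad\right)},$$
even with the best bandwidth. This exceeds $\eps_n$ by a power of $n$ for every $a\in(0,d)$ (Theorem~\ref{thm:nw}). A theorem for general designs therefore needs a different estimator.

We give two. The first uses a singular kernel whose bandwidths are nearest-neighbor distances. It knows neither $\beta$ nor the design, and satisfies
$$\En\risk{f_n}\le C\eps_n$$
for all $\beta>0$, all atomless $P_X$ and all noise of bounded conditional variance, with $C$ independent of $P_X$ (Theorem~\ref{thm:main}). The second obeys the same bound when the noise has $2+4\beta/d$ moments. For noisy data and large $n$, it minimizes the Lipschitz constant and the lower-order H\"older seminorms, simultaneously and exactly, over \emph{all} interpolants. The number of moments cannot be reduced (Theorem~\ref{thm:smooth}). Finally, if roughness is measured by the $L_q$ norm of the gradient, $q>d$, then under a regular design an interpolant of nearly minimal roughness can be rate optimal if and only if $q\ge2\beta+2d$ (Theorem~\ref{thm:sobolev}). Since $\risk{f_n}$ equals the excess square loss over the Bayes predictor, these are also results on prediction.

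\paragraph{Prior work}
Singular kernels go back to \citet{shepard}. \citet{devroye} proved consistency for $K(u)=\norm u^{-d}$, and \citet{barzilai} studied other exponents in classification. Rates for interpolating nearest-neighbor rules are in \citep{bhm,xing}. The closest improvement of \citep{brt} is due to \citet*{cst}. Their local polynomial estimator with a singular kernel interpolates with high probability and is optimal for every $\beta>0$, given $2+\delta$ noise moments. For sub-Gaussian noise it can be made adaptive over $\beta\le\beta_{\max}$. They assume a density bounded above and below on a convex support. For the integrated risk, Theorem~\ref{thm:main} removes the assumptions on the density and the support, the bound $\beta_{\max}$, and all moments beyond the second.

The idea of adding narrow spikes to a good estimator is not ours. It is discussed in \citep{cst} and underlies the spiky-smooth kernels of \citet{haas}. \citet{mucke} add discontinuous spikes, narrower than the separation of the sample, to a histogram; they obtain universal consistency and, under further assumptions, rates that are optimal up to a logarithm. \citet{peng}, in a study of adversarial risk, add spikes of deterministic width to an optimal estimator under a density bounded above and below. Our contribution here is a bound on the cost of data-driven spikes that holds for every design, and the determination of how smooth an optimal interpolant can be.

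On the negative side, \citet{zhai}, \citet{buchholz} and \citet{haas} prove inconsistency of interpolants of minimal or nearly minimal norm in Hilbertian Sobolev spaces. \citet{karhadkar} extend this to other integrability exponents; for first derivatives their range is $d<q<3d/2$. The lower bound in Theorem~\ref{thm:sobolev} follows the local argument of these papers. To our knowledge, the compatibility of minimal H\"older seminorms with optimal rates, and the two thresholds above, are new.

We use several known tools. The extension formulas are those of \citet{mcshane} and \citet{whitney}, which \citet{luxburg} applied to learning. Counting the observations that are mispredicted when left out is a standard device in sample compression \citep{littlestone}. Design-free rates for estimators that do not interpolate are classical \citep{kohler,gyorfi}. We need such an estimator with a controlled Lipschitz constant. We analyze it with the leverage argument of \citet{forster} and \citet{mourtada}, and tune it on held-out data as in \citep{wegkamp,cst}.

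\section{Main Results}
\label{sec:main}

Throughout, $n\ge4$, $\norm\cdot$ is the Euclidean norm, $B(x,r)$ is an open ball, and $[t]_+=\max\{t,0\}$.

\begin{definition}
Let $\beta,L>0$ and $\ell_\beta=\lceil\beta\rceil-1$. The class $\Sigma(\beta,L)$ consists of the functions $f:\Omega\to\reals$ whose partial derivatives of orders $0,\ldots,\ell_\beta$ are continuous and bounded by $L$ in absolute value, and whose Taylor polynomial $T_yf$ of degree $\ell_\beta$ at $y$ satisfies
$$|f(x)-T_yf(x)|\le L\norm{x-y}^\beta\qquad\text{for all }x,y\in\Omega.$$
\end{definition}

Put $\xi=Y-f(X)$. Our two standing assumptions are these.
\begin{itemize}
\item[(A1)] $\En[|\xi|^m\,|\,X]\le\sigma^m$ almost surely, for some $m\ge2$ and $\sigma>0$.
\item[(A2)] $P_X$ has no atoms.
\end{itemize}
Assumption (A2) serves only to make the $X_i$ distinct almost surely. If an atom carries noisy labels, large samples cannot be interpolated at all.

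Both interpolants are built from a pilot estimator $g_n$, which we describe first. Fix $h=2^{-j}$ with an integer $j\ge1$, a degree $\ell\ge0$ and a radius $T>0$. Let $D=\binom{\ell+d}{d}$. For $z\in h\mathbb Z^d\cap\Omega$, let $Q_z=\{x\in\Omega:\norm{x-z}_\infty\le2h\}$. Let $\phi_z(x)\in\reals^D$ list the monomials of degree at most $\ell$ in $(x-z)/(2h)$ when $x\in Q_z$, and let $\phi_z(x)=0$ otherwise. Define
\begin{align}
\label{eq:pilot}
\theta_z=\mathop{\rm argmin}_{\norm\theta\le T}\Big\{\sum_{i:X_i\in Q_z}(Y_i-\inner{\theta,\phi_z(X_i)})^2+\norm\theta^2\Big\},\qquad
g_{h,\ell,T}(x)=\sum_z\psi_z(x)\inner{\theta_z,\phi_z(x)},
\end{align}
where the functions $\psi_z(x)=\prod_{l=1}^d[1-|x_l-z_l|/h]_+$ sum to one on $\Omega$. We use three versions.
\begin{itemize}
\item The \emph{tuned} pilot has $\ell=\ell_\beta$, $T=L\sqrt D$, and the largest admissible $h\le n^{-1/(2\beta+d)}$.
\item The \emph{adaptive} pilot computes \eqref{eq:pilot} from the first $\lceil n/2\rceil$ observations, for $T=\log n$, all $\ell\le\log n$ and all $j\le(\log n)^2$. Among these candidates and the zero function, it selects one with least squared error on the remaining observations.
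\item The \emph{restricted} pilot does the same after discarding the candidates whose Lipschitz constant exceeds $n^{1/d}$.
\end{itemize}
The last two use no knowledge of $\beta$, $L$, $\sigma$, $m$ or $P_X$.

For the first interpolant, let $\delta_i=\min_{j\ne i}\norm{X_i-X_j}$, and let $\delta_{(k)}$ be the $k$th smallest of $\delta_1,\ldots,\delta_n$. Given $k\in\{1,\ldots,n\}$ and any $a>0$, set
$$r_i=\tfrac12\min\left\{\delta_i,\ \delta_{(k)},\ (k/n^2)^{1/d}\right\},\qquad K(u)=\norm u^{-a}[1-\norm u]_+^2,$$
and define $f_n(X_i)=Y_i$ and, away from the sample,
\begin{align}
\label{eq:fn}
f_n(x)=\frac{g_n(x)+\sum_{i=1}^nY_iK\left(\frac{x-X_i}{r_i}\right)}{1+\sum_{i=1}^nK\left(\frac{x-X_i}{r_i}\right)}.
\end{align}

\begin{theorem}
\label{thm:main}
Let $f\in\Sigma(\beta,L)$ for some $\beta,L>0$, and let (A1) with $m=2$ and (A2) hold. In both cases below, $f_n$ is almost surely a continuous interpolant.
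\begin{itemize}
\item[(i)] With the adaptive pilot and $k=1$,
\begin{align}
\label{eq:rate}
\En\risk{f_n}\le Cn^{-\frac{2\beta}{2\beta+d}},
\end{align}
where $C$ depends only on $\beta,L,\sigma,d$. If, for some $d_0\in(0,d]$, the support of $P_X$ can be covered by $Ar^{-d_0}$ balls of radius $r$ for every $r\le1$, then \eqref{eq:rate} holds with $d_0$ in place of $d$ in the exponent, and $C$ depends also on $A,d_0$.
\item[(ii)] With the tuned pilot and any $k\le\lceil n\eps_n\rceil$, the bound \eqref{eq:rate} holds as well. If moreover $P_X$ has a density bounded by $p_{\max}$, and $P_X(B(x_0,r))\ge c_0r^d$ for some $c_0>0$ and all $r\le1$, then
$$\En(f_n(x_0)-f(x_0))^2\le Cn^{-\frac{2\beta}{2\beta+d}},$$
where $C$ depends also on $p_{\max},c_0$.
\end{itemize}
\end{theorem}

The rate \eqref{eq:rate} is minimax optimal: every estimator has worst-case risk at least $c\eps_n$ on $\Sigma(\beta,L)$, already for the uniform design and Gaussian noise \citep{stone}. Part (ii) gives the pointwise conclusion of \citep{brt} for all $\beta$, without smoothness of the density.

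We turn to the second interpolant. For $\alpha\in(0,1]$ let
$$[g]_\alpha=\sup_{x\ne y}\frac{|g(x)-g(y)|}{\norm{x-y}^\alpha},\qquad \Lambda_\alpha=\max_{i\ne j}\frac{|Y_i-Y_j|}{\norm{X_i-X_j}^\alpha}.$$
Every interpolant $g$ has $[g]_\alpha\ge\Lambda_\alpha$. Let $\omega_n$ be the pointwise infimum of all concave nondecreasing functions $\omega$ on $[0,\infty)$ such that $\omega(0)=0$ and $\omega(\norm{X_i-X_j})\ge|Y_i-Y_j|$ for all $i,j$. The infimum has these properties itself. Define
$$\underline y(x)=\max_i\{Y_i-\omega_n(\norm{x-X_i})\},\qquad \overline y(x)=\min_i\{Y_i+\omega_n(\norm{x-X_i})\},$$
and clip the pilot between these envelopes:
\begin{align}
\label{eq:clip}
\tilde f_n(x)={\rm median}\{\underline y(x),\,g_n(x),\,\overline y(x)\}.
\end{align}

\begin{theorem}
\label{thm:smooth}
Let $f\in\Sigma(\beta,L)$, let (A1) and (A2) hold, and let $\tilde f_n$ use the restricted pilot.
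\begin{itemize}
\item[(i)] Almost surely, $\tilde f_n$ interpolates and $[\tilde f_n]_1\le\max\{\Lambda_1,n^{1/d}\}$. With $C$ depending only on $\beta,L,\sigma,d$,
$$\En\risk{\tilde f_n}\le C\big(\eps_n+n^{-1+2/m}\big).$$
\item[(ii)] Suppose $P(\xi\ne0)>0$, and fix $\alpha_0\in(0,1]$. Almost surely, for all large $n$,
$$[\tilde f_n]_\alpha=\Lambda_\alpha=\min\{[g]_\alpha:\ g(X_i)=Y_i\text{ for all }i\}\qquad\text{for every }\alpha\in[\alpha_0,1].$$
\item[(iii)] Let $A\ge1$, and let $\hat f_n$ be any interpolating estimator with $[\hat f_n]_1\le A\max\{\Lambda_1,n^{1/d}\}$. The supremum of $\En\risk{\hat f_n}$ over the distributions satisfying $f\in\Sigma(\beta,L)$, (A1) and (A2) is at least $c(\eps_n+n^{-1+2/m})$, with $c>0$ independent of $n$.
\end{itemize}
Hence the estimators in (iii) can attain the rate $\eps_n$ if and only if $m\ge2+4\beta/d$.
\end{theorem}

A H\"older seminorm sees only the steepest part of a function, so we also consider an average measure of roughness. For $q\in(d,\infty)$ and continuous $g\in W^{1,q}(\Omega)$, let $J_q(g)=\int_\Omega\norm{\nabla g}^q$. Let $J_q^*$ be the infimum of $J_q$ over all interpolants. Call a sequence of interpolants $\hat f_n\in W^{1,q}(\Omega)$ \emph{accurate} if $\risk{\hat f_n}=O_P(\eps_n)$.

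\begin{theorem}
\label{thm:sobolev}
Let $q\in(d,\infty)$ and $f\in\Sigma(\beta,L)$. Suppose that (A1) holds with $m\ge q$, that $P(\xi\ne0)>0$, and that $P_X$ has a density with $0<p_{\min}\le p\le p_{\max}$ on $\Omega$. Let $f_n$ use the tuned pilot, $a\ge1$ and $k=\lceil n\eps_n\rceil$. Then $f_n$ is accurate, and $J_q(f_n)=O_P(J_q(\hat f_n))$ for every accurate sequence $\hat f_n$. Furthermore:
\begin{itemize}
\item[(i)] if $q\ge2\beta+2d$, then $J_q(f_n)=O_P(J_q^*)$;
\item[(ii)] if $q<2\beta+2d$, then $J_q(\hat f_n)/J_q^*\to\infty$ in probability for every accurate sequence $\hat f_n$.
\end{itemize}
\end{theorem}

The last result shows that Theorem~\ref{thm:main} is false for the estimator \eqref{eq:nw}. It covers all three singular kernels considered in \citep{brt}, and it uses only densities that lie between $1$ and $2$ on their support.

\begin{theorem}
\label{thm:nw}
Let $\beta\in(0,1]$ and $0<a<d$, and suppose that for some $c_K>0$,
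$$c_K\norm u^{-a}\ind{\norm u\le1/2}\le K(u)\le\norm u^{-a}\ind{\norm u\le1}.$$
Let $\mathcal P$ be the set of distributions for which $f\in\Sigma(\beta,L)$, (A1) holds with $m=2$, and $X$ is uniform on a compact subset of $\Omega$ of volume at least $1/2$. Put $\rho_n=n^{-\frac{2\beta}{2\beta+d-a}(1-\frac ad)}$. There are $c,C>0$ such that, for all large $n$,
$$c\rho_n\le\sup_{\mathcal P}\inf_{h>0}\En\risk{f^{\rm NW}_{n,h}}\le\inf_{h>0}\sup_{\mathcal P}\En\risk{f^{\rm NW}_{n,h}}\le C\rho_n.$$
\end{theorem}

\section{Visualization}

Figure~\ref{fig:clip} shows the construction \eqref{eq:clip} on five points. The closest pair alone dictates the slope of the envelopes. At all other points the same slope is available at no cost in the seminorm, and $\tilde f_n$ uses it to return to the pilot. Under a regular design the closest pairs are at distance of order $n^{-2/d}$, while typical neighbors are at distance of order $n^{-1/d}$, so the excursions occupy a small part of the domain.

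\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=12cm,y=3cm]
\draw[dotted] (0,0)--(1,0);
\draw[dashed,gray] (0,-.5)--(.01,-.5)--(.1,.4)--(.19,-.5)--(.28,-.5)--(.3,-.3)--(.32,-.5)--(.4,-.5)--(.5,.5)--(.6,-.5)--(.78,-.5)--(.85,.2)--(.92,-.5)--(1,-.5) node[right,black]{$\underline y$};
\draw[dashed,gray] (0,.5)--(.09,.5)--(.1,.4)--(.11,.5)--(.22,.5)--(.3,-.3)--(.38,.5)--(.5,.5)--(.6,-.5)--(.7,.5)--(.82,.5)--(.85,.2)--(.88,.5)--(1,.5) node[right,black]{$\overline y$};
\draw[thick,blue] (0,0)--(.06,0)--(.1,.4)--(.14,0)--(.27,0)--(.3,-.3)--(.33,0)--(.45,0)--(.5,.5)--(.6,-.5)--(.65,0)--(.83,0)--(.85,.2)--(.87,0)--(1,0) node[right,black]{$\tilde f_n$};
\foreach \p in {(.1,.4),(.3,-.3),(.5,.5),(.6,-.5),(.85,.2)} {\fill \p circle (2pt);}
\end{tikzpicture}
\caption{The envelopes (dashed) and the interpolant (solid) for the pilot $g_n=0$. Here $\omega_n(t)=\min\{10t,1\}$.}
\label{fig:clip}
\end{figure}

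\section{Proofs}
\label{sec:proofs}

We write $\xi_i=Y_i-f(X_i)$ and let $\En_Y$ be the expectation given the design points. The pair $(X_{n+1},Y_{n+1})$ is a further independent observation. Positive constants $c,C$ may change between occurrences and never depend on $n$.

\subsection{Bounding the Cost of Interpolation}

The two lemmas of this subsection hold for an arbitrary pilot, which may depend on the whole sample.

\begin{lemma}
\label{lem:kernel}
Let (A1) and (A2) hold and $|f|\le L$. The estimator \eqref{eq:fn} is continuous if $g_n$ is, and
$$\En\risk{f_n}\le\En\risk{g_n}+(\sigma^2+4L^2)\frac{k+1}{n+1}.$$
If $P_X$ has a density bounded by $p_{\max}$, then for every $x_0\in\Omega$,
$$\En(f_n(x_0)-f(x_0))^2\le\En(g_n(x_0)-f(x_0))^2+(\sigma^2+4L^2)\,p_{\max}\frac kn.$$
\end{lemma}

\begin{proof}
The balls $B_i=B(X_i,r_i)$ are disjoint because $r_i\le\delta_i/2$. Outside them $f_n=g_n$. On $B_i$,
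\begin{align}
\label{eq:mix}
f_n(x)=g_n(x)+w\left(\frac{\norm{x-X_i}}{r_i}\right)(Y_i-g_n(x)),\qquad w(t)=\frac{(1-t)^2}{t^a+(1-t)^2}.
\end{align}
The function $w:[0,1]\to[0,1]$ is continuous with $w(0)=1$ and $w(1)=0$, which gives continuity of $f_n$. By convexity,
$$(f_n(x)-f(x))^2\le(g_n(x)-f(x))^2+\sum_i\ind{x\in B_i}(Y_i-f(x))^2.$$
The balls depend only on the design, and $\En_Y(Y_i-f(x))^2\le\sigma^2+4L^2$. It remains to bound the probability that the test point lies in $\bigcup_iB_i$. For a fixed $x_0$ and a bounded density, $P(x_0\in B_i)\le p_{\max}k/n^2$, since $X_i$ must lie in the cube of side $(k/n^2)^{1/d}$ centered at $x_0$.

For a random test point, call $j\in\{1,\ldots,n+1\}$ \emph{captured} if $X_j$ lies in one of the balls built from the other $n$ points. By exchangeability, it suffices to show that at most $k+1$ indices are captured.

Suppose $X_j$ lies in the ball around $X_i$, and let $t=\norm{X_i-X_j}$. Every third point is farther than $2t$ from $X_i$, hence farther than $t$ from $X_j$. So $X_i$ and $X_j$ are each other's unique nearest neighbors among the $n+1$ points. Pairs with this property are disjoint. Suppose that $b\ge1$ of them contain a captured index. Among these choose one with the largest distance $t$, and delete a captured index from it. In the remaining sample $\delta_{(k)}>2t$, by the definition of capture. On the other hand, the $2(b-1)$ points of the other pairs have nearest-neighbor distances at most $t$. Therefore $2(b-1)\le k-1$, and at most $2b\le k+1$ indices are captured.
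\end{proof}

\begin{lemma}
\label{lem:clip}
Let (A1) and (A2) hold. The estimator \eqref{eq:clip} interpolates, and $[\tilde f_n]_\alpha\le\max\{\Lambda_\alpha,[g_n]_\alpha\}$ for all $\alpha\in(0,1]$. With $R=\max_{i,j\le n+1}|Y_i-Y_j|$,
$$\En\risk{\tilde f_n}\le\En\risk{g_n}+\frac{2\,\En R^2}{n+1}.$$
\end{lemma}

\begin{proof}
The function $\omega_n$ is nondecreasing and, being concave with $\omega_n(0)=0$, subadditive. Hence
$$Y_i-Y_j\le\omega_n(\norm{x-X_i})+\omega_n(\norm{x-X_j})$$
for all $i,j,x$, which says that $\underline y\le\overline y$. Since $\underline y(X_i)\ge Y_i\ge\overline y(X_i)$, both envelopes interpolate, and so does $\tilde f_n$. The same two properties show that each envelope changes by at most $\omega_n(\norm{x-x'})$ between $x$ and $x'$. By minimality, $\omega_n(t)\le\Lambda_\alpha t^\alpha$. A median changes by at most the largest change in its arguments, and the seminorm bound follows.

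Let $I(x)=[\underline y(x),\overline y(x)]$, so that $\tilde f_n(x)$ is the projection of $g_n(x)$ on $I(x)$. Then
\begin{align}
\label{eq:proj}
|\tilde f_n(x)-f(x)|\le\max\{|g_n(x)-f(x)|,\ \dist(f(x),I(x))\}.
\end{align}
This is clear if $f(x)\in I(x)$. If $f(x)<\underline y(x)$, then either $\tilde f_n(x)=\underline y(x)$ or $f(x)<\tilde f_n(x)\le g_n(x)$. The remaining case is symmetric. The squared distance to an interval is convex, so Jensen's inequality, applied given $X_{n+1}$ and the sample, yields
\begin{align}
\label{eq:jensen}
\En\dist(f(X_{n+1}),I(X_{n+1}))^2\le\En\dist(Y_{n+1},I(X_{n+1}))^2.
\end{align}

For $j\le n+1$, let $\omega^{(j)}$ be the modulus built from the $n$ observations other than the $j$th, and set
$$\Delta_j=\max_{i\ne j}\big[\,|Y_i-Y_j|-\omega^{(j)}(\norm{X_i-X_j})\,\big]_+.$$
The $\Delta_j$ are identically distributed, and $\Delta_{n+1}=\dist(Y_{n+1},I(X_{n+1}))$. We claim that
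\begin{align}
\label{eq:count}
\sum_{j=1}^{n+1}\Delta_j\le2R.
\end{align}
If $\Delta_j>0$, let $i$ attain the maximum and put $t_j=\norm{X_i-X_j}$. The interval $V_j=(\omega^{(j)}(t_j),\,|Y_i-Y_j|\,]$ has length $\Delta_j$ and is contained in $(0,R]$. Fix a level $v\in(0,R]$. Among the pairs whose labels differ by at least $v$, fix one, $\{i',i''\}$, at the smallest distance. If $v\in V_j$, then $\{i,j\}$ is one of the competing pairs, so $\norm{X_{i'}-X_{i''}}\le t_j$. If also $j\notin\{i',i''\}$, then
$$\omega^{(j)}(t_j)\ge\omega^{(j)}(\norm{X_{i'}-X_{i''}})\ge|Y_{i'}-Y_{i''}|\ge v,$$
which contradicts $v\in V_j$. Thus each level lies in at most two of the intervals, and integrating over $v$ proves \eqref{eq:count}.

Since $\Delta_j\le R$, we get $\sum_j\Delta_j^2\le2R^2$, and so $\En\Delta_{n+1}^2\le2\En R^2/(n+1)$. Combine this with \eqref{eq:proj} and \eqref{eq:jensen}.
\end{proof}

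\subsection{Bounding the Risk of the Pilot}

We have $\norm{\phi_z}^2\le D$, and at each point at most $2^d$ of the $\psi_z$ are nonzero. It follows from \eqref{eq:pilot} that
\begin{align}
\label{eq:pilotlip}
|g_{h,\ell,T}|\le T\sqrt D,\qquad[g_{h,\ell,T}]_1\le C_{d,\ell}\,T/h.
\end{align}

\begin{lemma}
\label{lem:pilot}
Let $f\in\Sigma(\beta,L)$, let (A1) hold, and let $g=g_{h,\ell_\beta,T}$ with $T\ge L\sqrt D$. Let $M_h$ be the number of $z$ with $P_X(Q_z)>0$. Then
$$\En\risk g\le C\left(h^{2\beta}+M_h/n\right),$$
where $C$ depends only on $\beta,L,\sigma,d$. If $P_X$ and $x_0$ are as in Theorem~\ref{thm:main}(ii) and $nh^d\ge2^{-d}$, then
$$\En(g(x_0)-f(x_0))^2\le C\left(h^{2\beta}+(nh^d)^{-1}\right),$$
where $C$ depends also on $p_{\max},c_0$.
\end{lemma}

\begin{proof}
By convexity, $(g-f)^2\le\sum_z\psi_z\,(\inner{\theta_z,\phi_z}-f)^2$. Fix $z$, let $N$ be the number of $i\le n$ with $X_i\in Q_z$, and write
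$$\phi_i=\phi_z(X_i),\qquad G=I_D+\sum_{i=1}^n\phi_i\phi_i^\top,\qquad\lambda(x)=\phi_z(x)^\top G^{-1}\phi_z(x).$$
On $Q_z$ we have $T_zf=\inner{\theta^*,\phi_z}$ with $\norm{\theta^*}\le L\sqrt D\le T$, and the remainder $e=f-T_zf$ satisfies $|e|\le Ch^\beta$.

The vector $\theta_z$ is the projection of $G^{-1}\sum_i\phi_iY_i$ on the ball $\{\norm\theta\le T\}$, in the norm $\norm v_G=(v^\top Gv)^{1/2}$. This ball contains $\theta^*$, so
$$\norm{\theta_z-\theta^*}_G\le\Big\|\sum_i\phi_i\xi_i+\sum_i\phi_ie(X_i)-\theta^*\Big\|_{G^{-1}}.$$
The $n\times n$ matrix $(\phi_i^\top G^{-1}\phi_j)_{i,j}$ has trace at most $D$ and eigenvalues in $[0,1]$. Hence the squared $G^{-1}$-norms of the three terms have conditional expectations at most $\sigma^2D$, $CNh^{2\beta}$ and $L^2D$, respectively. By the Cauchy--Schwarz inequality, for $x\in Q_z$,
\begin{align}
\label{eq:local}
\En_Y(\inner{\theta_z,\phi_z(x)}-f(x))^2\le Ch^{2\beta}+C\lambda(x)(1+Nh^{2\beta}).
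\end{align}

Let $G_+$ and $N_+$ be the analogues of $G$ and $N$ for $n+1$ points. Since $G\succeq I_D$, we have $G_+\preceq(1+D)G$, and so $\lambda(X_{n+1})\le(1+D)\phi_{n+1}^\top G_+^{-1}\phi_{n+1}$. Also $\sum_{i\le n+1}\phi_i^\top G_+^{-1}\phi_i\le D$. Both $G_+$ and $N_+$ are symmetric in the $n+1$ points, and $N\le N_+$. Exchangeability therefore gives
$$\En\big[\lambda(X_{n+1})(1+Nh^{2\beta})\big]\le\frac{D(1+D)}{n+1}\,\En\big[1+N_+h^{2\beta}\big]=D(1+D)\Big(\frac1{n+1}+P_X(Q_z)h^{2\beta}\Big).$$
Integrate \eqref{eq:local} over $Q_z$, sum over the $M_h$ cells of positive mass, and use $\sum_zP_X(Q_z)\le5^d$. This proves the first bound.

For the second, let $\psi_z(x_0)>0$. Then $Q_z\supseteq B(x_0,h)\cap\Omega$, so $P_X(Q_z)\ge c_0h^d$. Consider polynomials of degree at most $\ell_\beta$ with a unit coefficient vector. The volume of the part of $[-1,1]^d$ where such a polynomial is at most $\eta$ in absolute value tends to zero with $\eta$, uniformly in the polynomial. This follows from compactness of the unit sphere, because nonzero polynomials vanish on null sets. Fix $\eta$ so that this volume is at most $c_0/(2^{d+1}p_{\max})$. Then $\En\inner{\theta,\phi_1}^2\ge\eta^2c_0h^d/2$ for all unit $\theta$.

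We apply the matrix Chernoff inequality \citep{tropp}. It states that if independent positive semidefinite $D\times D$ matrices have norm at most $b$, and the expectation of their sum has least eigenvalue $\mu$, then the sum has least eigenvalue below $\mu/2$ with probability at most $De^{-\mu/(8b)}$. Thus $\lambda(x_0)\le C/(nh^d)$ except with probability $De^{-cnh^d}$, and $\lambda(x_0)\le D$ always. Hence $\En\lambda(x_0)^2\le C(nh^d)^{-2}$. The upper bound on the density gives $\En N^2\le C(nh^d)^2$. Take expectations in \eqref{eq:local} and use the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}
\label{lem:holdout}
Let (A1) hold, and let $u_1,\ldots,u_M$ be fixed functions with $|u_l-f|\le b$. If $\hat u$ minimizes among them the squared error on $n'$ independent observations, then
$$\En\risk{\hat u}\le2\min_l\risk{u_l}+M(b^2+4\sigma^2)/n'.$$
\end{lemma}

\begin{proof}
Let $R_l=\risk{u_l}$, and let $\hat R_l$ be the sample mean of $(u_l-f)^2(X)-2\xi\,(u_l-f)(X)$. The selected index minimizes $\hat R_l$. We have $\En\hat R_l=R_l$ and ${\rm Var}(\hat R_l)\le vR_l$ with $v=(b^2+4\sigma^2)/n'$. If $R_l>0$, then $R_l-2\hat R_l\le(R_l-\hat R_l)^2/R_l$, and so $\En[R_l-2\hat R_l]_+\le v$. This is also true if $R_l=0$. For any fixed $l_0$,
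$$\risk{\hat u}\le2\hat R_{l_0}+\sum_l[R_l-2\hat R_l]_+,$$
and it remains to take expectations.
\end{proof}

\subsection{Bounding the Roughness of the Data}

\begin{lemma}
\label{lem:pair}
Suppose $P(\xi\ne0)>0$. There are $\eta,c>0$, depending on the law of $(X,Y)$, such that for $0<r\le n^{-1/d}$,
$$P\big(\exists\,i,j\le n:\ \norm{X_i-X_j}\le r,\ |Y_i-Y_j|\ge\eta\big)\ge1-2\exp\{-cn^2r^d\}.$$
\end{lemma}

\begin{proof}
The law of $Y$ given $X$ is nondegenerate with positive probability. So there are rational numbers $t<t'$ and $\kappa>0$ for which the set
$$S=\{x:\ P(Y\le t|X=x)\ge\kappa,\ P(Y\ge t'|X=x)\ge\kappa\}$$
has positive mass. Put $\eta=t'-t$. Partition $\Omega$ into $M=\lceil\sqrt d/r\rceil^d$ equal cubes. They have diameter at most $r$, and $n\le M\le Cr^{-d}$.

First let the sample size be Poisson with mean $n/2$. As $Q$ ranges over the cubes, the numbers of observations in $Q\times(-\infty,t]$ and in $Q\times[t',\infty)$ are independent Poisson variables with means at least $x_Q=n\kappa P_X(Q\cap S)/2$. The probability that no cube contains observations of both kinds is at most $\exp\{-\sum_QH(x_Q)\}$, where
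$$H(x)=-\log\big(1-(1-e^{-x})^2\big).$$
The function $H$ is convex, since $H'(x)=1-1/(2e^x-1)$ increases, and $H(x)\ge x^2/4$ on $[0,1]$. The average of the $x_Q$ is $\bar x=n\kappa P_X(S)/(2M)\le1$. Therefore $\sum_QH(x_Q)\ge M\bar x^2/4\ge cn^2r^d$. The Poisson size is at most $n$ with probability at least $1/2$, and adding observations cannot destroy a pair. Passing to sample size $n$ thus costs at most a factor of $2$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:smooth}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The covering condition always holds with $d_0=d$ and $A$ depending only on $d$. It implies $M_h\le Ch^{-d_0}$. Part (ii) now follows from Lemmas~\ref{lem:kernel} and~\ref{lem:pilot}, because $h\in[\frac12,1]\cdot n^{-1/(2\beta+d)}$ and $k\le2n\eps_n$.

In part (i) there are at most $(1+\log n)^3$ candidates. By \eqref{eq:pilotlip} and $D\le(\ell+1)^d$, each is bounded by $b_n=(1+\log n)^{1+d/2}$. Once $n$ exceeds a constant depending on $\beta,L,d,d_0$, one candidate has $\ell=\ell_\beta$, $T\ge L\sqrt D$, and $h$ within a factor $2$ of $n^{-1/(2\beta+d_0)}$. Apply Lemma~\ref{lem:holdout} given the first half of the sample, and then Lemma~\ref{lem:pilot} to this candidate:
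\begin{align}
\label{eq:adaptive}
\En\risk{g_n}\le Cn^{-\frac{2\beta}{2\beta+d_0}}+\frac{C(1+\log n)^{5+d}}{n}\le Cn^{-\frac{2\beta}{2\beta+d_0}}.
\end{align}
For smaller $n$ the risk is at most $(b_n+L)^2$, which is absorbed in $C$. Lemma~\ref{lem:kernel} with $k=1$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
(i) For $d_0=d$, the candidate used in \eqref{eq:adaptive} has Lipschitz constant at most $Cn^{1/(2\beta+d)}\log n$, by \eqref{eq:pilotlip}. It is therefore never discarded when $n$ is large. Discarding depends only on the first half of the sample, so \eqref{eq:adaptive} holds for the restricted pilot with $d_0=d$. Next, $R\le2L+2\max_{i\le n+1}|\xi_i|$, and
$$\En\max_{i\le n+1}\xi_i^2\le\Big(\sum_{i\le n+1}\En|\xi_i|^m\Big)^{2/m}\le\sigma^2(n+1)^{2/m}.$$
All the claims follow from Lemma~\ref{lem:clip}.

(ii) Use Lemma~\ref{lem:pair} with $r=n^{-3/(2d)}$. The failure probabilities $2e^{-c\sqrt n}$ are summable. So almost surely, for large $n$, we have $\Lambda_\alpha\ge\eta n^{3\alpha/(2d)}$ for all $\alpha\in(0,1]$. On the other hand,
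$$[g_n]_\alpha\le(2b_n)^{1-\alpha}[g_n]_1^\alpha\le2b_nn^{\alpha/d}.$$
As soon as $\eta n^{\alpha_0/(2d)}\ge2b_n$, this is at most $\Lambda_\alpha$ for all $\alpha\ge\alpha_0$. Lemma~\ref{lem:clip} then gives $[\tilde f_n]_\alpha\le\Lambda_\alpha$, and no interpolant has a smaller seminorm.

(iii) The lower bound $c\eps_n$ holds for all estimators \citep{stone}, with Gaussian noise of variance small enough for (A1). For the other term, let $X$ be uniform on $\Omega$ and $f=0$. Let $\xi$ be independent of $X$, equal to each of $\pm b$ with probability $1/(2n)$ and to $0$ otherwise, where $b=\sigma n^{1/m}$. Then (A1) holds.

With probability at least $1/e$ exactly one label, say $Y_i$, is nonzero. Given the labels, $\delta_i\ge n^{-1/d}/4$ with probability at least $1/2$, by a union bound. On this event $\Lambda_1\le4bn^{1/d}$, and since $b\ge\sigma$ we get $[\hat f_n]_1\le Cbn^{1/d}$. Hence $|\hat f_n|\ge b/2$ on $B(X_i,cn^{-1/d})\cap\Omega$, a set of volume at least $c/n$. The risk is at least $cb^2/n=c\sigma^2n^{-1+2/m}$.

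Finally, $n^{-1+2/m}=O(\eps_n)$ if and only if $2/m\le d/(2\beta+d)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sobolev}}

Accuracy of $f_n$ follows from Theorem~\ref{thm:main}(ii). Put $\gamma=q/d-1>0$ and $W_n=n^{1+\gamma}\eps_n^{-\gamma}$. We show that, for every accurate sequence $\hat f_n$,
\begin{align}
J_q^*&=O_P(n^{2\gamma}+n^{1+\gamma}\log n),& J_q(f_n)&=O_P(n^{2\gamma}+W_n),\label{eq:sobup}\\
n^{2\gamma}&=O_P(J_q^*),& W_n&=O_P(J_q(\hat f_n)).\label{eq:soblow}
\end{align}
These bounds imply the theorem. Indeed, $J_q(\hat f_n)\ge J_q^*$, we have $n^{1+\gamma}\log n=o(W_n)$, and the ratio
$$W_n/n^{2\gamma}=n^{1-\frac{q-d}{2\beta+d}}$$
is bounded if $q\ge2\beta+2d$ and tends to infinity otherwise.

\emph{Upper bounds.} For $a\ge1$ the function $w$ in \eqref{eq:mix} is Lipschitz. By \eqref{eq:pilotlip}, the tuned pilot is bounded by $C$ and has Lipschitz constant at most $Cn^{1/d}$. So $\norm{\nabla f_n}\le Cn^{1/d}+C(1+|Y_i|)/r_i$ almost everywhere on $B_i$, and (A1) gives
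\begin{align}
\label{eq:energy}
\En_YJ_q(f_n)\le Cn^{1+\gamma}+C\sum_ir_i^{-d\gamma}.
\end{align}
The same construction with zero pilot and radii $\delta_i/2$ shows that $\En_YJ_q^*\le C\sum_i\delta_i^{-d\gamma}$.

The density is bounded, so $P(\delta_i^{-d}>u)\le Cn/u$. By Markov's inequality, $P(\delta_{(j)}^{-d}>u)\le Cn^2/(ju)$ for each $j$. In particular, $\max_i\delta_i^{-d}=O_P(n^2)$ and $\delta_{(k)}^{-d}=O_P(n/\eps_n)$. For fixed $A\ge1$,
$$\En\min\{\delta_i^{-d},An^2\}^\gamma\le n^\gamma+Cn\int_n^{An^2}u^{\gamma-2}\,du\le C_A\,(n^\gamma\log n+n^{2\gamma-1}).$$
It follows that $\sum_i\delta_i^{-d\gamma}=O_P(n^{1+\gamma}\log n+n^{2\gamma})$, which gives the first bound in \eqref{eq:sobup}. The second follows from \eqref{eq:energy}, since
$$\sum_ir_i^{-d\gamma}\le C\sum_i\delta_i^{-d\gamma}+Cn\,\delta_{(k)}^{-d\gamma}+Cn(n^2/k)^\gamma=O_P(n^{2\gamma}+W_n).$$

\emph{Lower bounds.} We use Morrey's inequality: for a cube $Q\subseteq\Omega$ of side $s$ and continuous $g\in W^{1,q}(\Omega)$,
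\begin{align}
\label{eq:morrey}
\int_Q\norm{\nabla g}^q\ge c\,s^{-d\gamma}(\osc_Qg)^q,\qquad\text{where }\osc_Qg=\max_Qg-\min_Qg.
\end{align}
Fix $A$ and apply Lemma~\ref{lem:pair} with $r=(A/n^2)^{1/d}$. For large $n$, with probability at least $1-2e^{-cA}$, some cube of side $r$ in $\Omega$ contains two points whose labels differ by at least $\eta$. Then $J_q^*\ge c(n^2/A)^\gamma$. This proves the first bound in \eqref{eq:soblow}.

For the second, choose $\eta>0$ with $\pi_0=P(|\xi|\ge\eta)>0$. Fix $A$ and work on the event $\risk{\hat f_n}\le A\eps_n$, whose probability is close to one when $A$ is large. Define $s$ by
$$s^d=\frac{16A\eps_n}{\pi_0\,p_{\min}\,\eta^2\,n},$$
and let $Q_i$ be the cube of side $s$ centered at $X_i$. Call $i$ \emph{good} if $|\xi_i|\ge\eta$, $Q_i\subseteq\Omega$ and $\delta_i>\sqrt d\,s$. The cubes of good indices are disjoint. The last two conditions fail with probability at most $C(s+ns^d)\to0$. By Markov's inequality and the law of large numbers, at least $\pi_0n/2$ indices are good with probability tending to one.

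For large $n$, uniform continuity gives $\osc_{Q_i}f\le\eta/4$ for all good $i$. If also $\osc_{Q_i}\hat f_n\le\eta/4$, then $|\hat f_n-f|\ge\eta/2$ on $Q_i$, and this cube contributes at least $p_{\min}s^d\eta^2/4=4A\eps_n/(\pi_0n)$ to the squared error. This can happen for at most $\pi_0n/4$ good indices. Summing \eqref{eq:morrey} over the others gives $J_q(\hat f_n)\ge cns^{-d\gamma}\ge cA^{-\gamma}W_n$. \qed

\subsection{Proof of Theorem~\ref{thm:nw}}

Put $s=n^{-1/d}$ and $h_*=s^{(d-a)/(2\beta+d-a)}$, so that
$$h_*^{2\beta}=(s/h_*)^{d-a}=\rho_n,\qquad h_*\to0,\qquad h_*/s\to\infty.$$
For a test point $x$, write $K_i=K((x-X_i)/h)$ and $w_i=K_i/\sum_jK_j$. Comparison with a ball of the same volume shows that, for every set $E$ of volume $|E|$,
\begin{align}
\label{eq:rearr}
\int_E\norm{y-x}^{-a}dy\le C|E|^{1-a/d}.
\end{align}

\emph{Upper bound.} Take $h=h_*$ and $S=(h/s)^a\ge1$. Let $\pi(x)=P_X(B(x,h/2))$, let $Z$ be the number of sample points in this ball, and let $Z_i$ be the same count without $X_i$. The event $Z=0$ has probability at most $1/(n\pi(x))$, and on it the conditional squared error is at most $\sigma^2+4L^2$. If $Z\ge1$, the conditional squared error is at most $L^2h^{2\beta}+\sigma^2\max_iw_i$. In this case $\sum_jK_j\ge c_KZ\ge c_K(1+Z_i)/2$ for every $i$, so
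$$\max_iw_i\le\frac2{c_K}\Big(\frac S{1+Z_1}+\sum_i\frac{K_i\ind{K_i>S}}{1+Z_i}\Big).$$
The binomial variable $Z_i$ is independent of $K_i$, and $\En(1+Z_i)^{-1}\le1/(n\pi(x))$. Moreover, $K_i>S$ forces $\norm{X_i-x}<s$, so \eqref{eq:rearr} gives $n\En[K_1\ind{K_1>S}]\le Cnh^as^{d-a}=CS$. The mean squared error at $x$ is therefore at most $L^2h^{2\beta}+CS/(n\pi(x))$. Partitioning $\Omega$ into cubes of diameter less than $h/2$ shows that $\int\pi(x)^{-1}dP_X(x)\le Ch^{-d}$. The risk is at most $Ch^{2\beta}+C(s/h)^{d-a}\le C\rho_n$.

\emph{Lower bound.} We give one distribution in $\mathcal P$ that is unfavorable for all $h$. Define $\Delta\in[s,h_*]$ by $(h_*/\Delta)^d=(h_*/s)^a$. Then $(s/\Delta)^d=\rho_n$. In each cell of the grid $\Delta\mathbb Z^d$ that is contained in $\Omega\cap\{x_1\le1/4\}$, place a concentric closed cube of side $s$, which we call an island. Let $X$ be uniform on the union of the islands and the half-cube $\Omega_1=\Omega\cap\{x_1\ge1/2\}$. For large $n$ the islands have total mass at least $c\rho_n$. Let $\xi=\pm\sigma$ with equal probabilities, independently of $X$, and let
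$$f(x)=\frac L2+\frac L2\big[(\kappa h_*)^\beta-\dist(x,h_*\mathbb Z^d)^\beta\big]_+,$$
where the constant $\kappa\in(0,1/2)$ is chosen below. Then $f\in\Sigma(\beta,L)$. When $\sum_iK_i>0$, the conditional squared error at $x$ equals
\begin{align}
\label{eq:bv}
\Big(\sum_iw_if(X_i)-f(x)\Big)^2+\sigma^2\sum_iw_i^2,
\end{align}
and otherwise it is at least $L^2/4$.

\emph{Case $h<2\sqrt d\,s$.} The number $Z$ of sample points within distance $h$ of $x$ has mean at most $C$. The conditional squared error is at least $\min\{L^2/4,\sigma^2\}/(1+Z)$. By Jensen's inequality, the risk is at least a positive constant.

\emph{Case $2\sqrt d\,s\le h\le h_*$.} Let $x$ lie on an island, and put $S=(h/s)^a$. With probability at least $1-1/e$ the same island contains a sample point, and this point has $K_i\ge cS$.

We next bound $\En\sum_iK_i$. For large $n$, the set $\Omega_1$ is farther than $h$ from $x$. By \eqref{eq:rearr}, the islands in the cell of $x$ and in the adjacent cells contribute at most $Cnh^as^{d-a}=CS$. For $j\ge1$, at most $Cj^{d-1}$ cells are exactly $j+1$ grid steps from the cell of $x$ in the sup norm. Their islands are at distance at least $j\Delta$ from $x$, and each holds at most two sample points in expectation. These islands contribute at most
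$$C\sum_{1\le j\le h/\Delta}j^{d-1}\Big(\frac h{j\Delta}\Big)^a\le C\Big(\frac h\Delta\Big)^d=C\Big(\frac h{h_*}\Big)^d\Big(\frac{h_*}s\Big)^a\le CS.$$
By Markov's inequality, $\sum_iK_i\le CS$ with probability at least $3/4$. So $\max_iw_i\ge c$ with probability at least $1/3$. Integrating the variance term of \eqref{eq:bv} over the islands gives risk at least $c\rho_n$.

\emph{Case $h>h_*$.} Let $\bar h=\min\{h,1\}$ and $E=\{y\in\Omega:\dist(y,h_*\mathbb Z^d)\le\kappa h_*\}$. Take $x\in\Omega_1$ with $\dist(x,h_*\mathbb Z^d)\le\kappa h_*/2$. Such points have total mass at least $c\kappa^d$. Since $n\bar h^d\ge nh_*^d\to\infty$, Chebyshev's inequality shows that $B(x,\bar h/2)$ contains at least $cn\bar h^d$ sample points with probability at least $3/4$. In that event $\sum_iK_i\ge cnh^a\bar h^{d-a}$. On the other hand, $|E\cap B(x,h)|\le C\kappa^d\bar h^d$, so \eqref{eq:rearr} gives
$$\En\sum_{i:X_i\in E}K_i\le C\kappa^{d-a}nh^a\bar h^{d-a}.$$
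These constants do not depend on $\kappa$. By Markov's inequality, we can fix $\kappa$ so small that $\sum_{i:X_i\in E}w_i\le(1-2^{-\beta})/2$ with probability at least $1/2$.

The function $f-L/2$ vanishes outside $E$, is at most $b=(L/2)(\kappa h_*)^\beta$ everywhere, and is at least $(1-2^{-\beta})b$ at $x$. On the event just described, the bias term of \eqref{eq:bv} is therefore at least $(1-2^{-\beta})^2b^2/4$. Integrating over $x$ gives risk at least $ch_*^{2\beta}=c\rho_n$. \qed

\section{Discussion}

Interpolation adds only $O(1/n)$ to the risk of an arbitrary estimator, whatever the atomless design. For bounded labels, this remains true when the H\"older seminorms of the interpolant may not exceed those forced by the data or already present in the pilot. The risk of the pilot enters Lemmas~\ref{lem:kernel} and~\ref{lem:clip} with constant one, so sharp asymptotic constants and rates on other function classes carry over whenever the remainder is of lower order. The two counting arguments use only the triangle inequality and are not tied to Euclidean space.

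Our results have limits. The interpolant of least Lipschitz constant is far from unique, and Theorem~\ref{thm:smooth} concerns the one selected by the pilot. The least constant itself grows with $n$ by Lemma~\ref{lem:pair}, so the theorem does not conflict with the adversarial lower bounds of \citet{peng}. Optimality is meant in the worst case over designs, and we do not claim the best rate for each individual design. We have also treated only seminorms of order at most one. It would be interesting to find the analogue of the threshold $q=2\beta+2d$ for higher derivatives, where clusters of more than two points should matter.

\begin{thebibliography}{99}
\small

\bibitem[Barzilai et~al.(2025)]{barzilai}
D.~Barzilai, G.~Kornowski, and O.~Shamir. Beyond benign overfitting in Nadaraya--Watson interpolators. arXiv:2502.07480, 2025.

\bibitem[Belkin et~al.(2018)]{bhm}
M.~Belkin, D.~Hsu, and P.~Mitra. Overfitting or perfect fitting? Risk bounds for classification and regression rules that interpolate. \emph{NeurIPS}, 2018.

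\bibitem[Belkin et~al.(2019)Belkin, Rakhlin, and Tsybakov]{brt}
M.~Belkin, A.~Rakhlin, and A.~B. Tsybakov. Does data interpolation contradict statistical optimality? \emph{AISTATS}, 2019. arXiv:1806.09471.

\bibitem[Buchholz(2022)]{buchholz}
S.~Buchholz. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. \emph{COLT}, 2022.

\bibitem[Chhor et~al.(2024)Chhor, Sigalla, and Tsybakov]{cst}
J.~Chhor, S.~Sigalla, and A.~B. Tsybakov. Benign overfitting and adaptive nonparametric regression. \emph{Probab. Theory Related Fields}, 2024. arXiv:2206.13347.

\bibitem[Devroye et~al.(1998)]{devroye}
L.~Devroye, L.~Gy\"orfi, and A.~Krzy\.zak. The Hilbert kernel regression estimate. \emph{J. Multivariate Anal.}, 65, 1998.

\bibitem[Forster and Warmuth(2002)]{forster}
J.~Forster and M.~K. Warmuth. Relative expected instantaneous loss bounds. \emph{J. Comput. System Sci.}, 64, 2002.

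\bibitem[Gy\"orfi et~al.(2002)]{gyorfi}
L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak, and H.~Walk. \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.

\bibitem[Haas et~al.(2023)]{haas}
M.~Haas, D.~Holzm\"uller, U.~von Luxburg, and I.~Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. \emph{NeurIPS}, 2023.

\bibitem[Karhadkar et~al.(2026)]{karhadkar}
K.~Karhadkar, A.~Sietsema, D.~Needell, and G.~Mont\'ufar. Harmful overfitting in Sobolev spaces. arXiv:2602.00825, 2026.

\bibitem[Kohler(2000)]{kohler}
M.~Kohler. Inequalities for uniform deviations of averages from expectations with applications to nonparametric regression. \emph{J. Statist. Plann. Inference}, 89, 2000.

\bibitem[Littlestone and Warmuth(1986)]{littlestone}
N.~Littlestone and M.~K. Warmuth. Relating data compression and learnability. Technical report, UC Santa Cruz, 1986.

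\bibitem[McShane(1934)]{mcshane}
E.~J. McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.}, 40, 1934.

\bibitem[Mourtada and Rosasco(2022)]{mourtada}
J.~Mourtada and L.~Rosasco. An elementary analysis of ridge regression with random design. \emph{C. R. Math.}, 360, 2022.

\bibitem[M\"ucke and Steinwart(2019)]{mucke}
N.~M\"ucke and I.~Steinwart. Empirical risk minimization in the interpolating regime with application to neural network learning. arXiv:1905.10686, 2019.

\bibitem[Peng and Yang(2026)]{peng}
J.~Peng and Y.~Yang. On damage of interpolation to adversarial robustness in regression. arXiv:2601.16070, 2026.

\bibitem[Rakhlin and Zhai(2019)]{zhai}
A.~Rakhlin and X.~Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. \emph{COLT}, 2019.

\bibitem[Shepard(1968)]{shepard}
D.~Shepard. A two-dimensional interpolation function for irregularly-spaced data. \emph{Proc. 23rd ACM National Conference}, 1968.

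\bibitem[Stone(1982)]{stone}
C.~J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.}, 10, 1982.

\bibitem[Tropp(2012)]{tropp}
J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.

\bibitem[von Luxburg and Bousquet(2004)]{luxburg}
U.~von Luxburg and O.~Bousquet. Distance-based classification with Lipschitz functions. \emph{J. Mach. Learn. Res.}, 5, 2004.

\bibitem[Wegkamp(2003)]{wegkamp}
M.~Wegkamp. Model selection in nonparametric regression. \emph{Ann. Statist.}, 31, 2003.

\bibitem[Whitney(1934)]{whitney}
H.~Whitney. Analytic extensions of differentiable functions defined in closed sets. \emph{Trans. Amer. Math. Soc.}, 36, 1934.

\bibitem[Xing et~al.(2022)]{xing}
Y.~Xing, Q.~Song, and G.~Cheng. Benefit of interpolation in nearest neighbor algorithms. arXiv:2202.11817, 2022.

\end{thebibliography}

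\end{document}
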